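# Lower Bounds for Approximate Marginal Inference in Markov Logic Networks with Domain Independent MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

The single occurrence rule and the tautology at extremes rule make MAP inference domain independent for many Markov logic networks (MLNs). We ask whether these guarantees can be strengthened to marginal inference with any fixed additive error below 1/2, and prove one lower bound for each rule. Our first bound gives a fixed single occurrence MLN for which this task is #P₁-hard when domain sizes are written in binary, even if they all lie between $n$ and $n+n^\varepsilon$. Hence it has no domain independent algorithm unless E = NE. Our second bound gives a fixed MLN in which every formula is a tautology at extremes with at most three variables, and for which the task cannot be solved in time polynomial in the domain size unless E = NE. For this MLN, deterministic domain independent algorithms are excluded unconditionally. The MLN has no quantifiers, equality, evidence or hard formulas, and all its clauses share one fixed weight, which can be arbitrarily small. Three variables is the minimum for the polynomial time lower bound.

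## 1 Introduction

Markov logic [9] describes a large probabilistic model by a few weighted formulas, and lifted inference tries to answer queries without expanding them. Mittal, Goyal, Gogate and Singla [8] found two rules that can remove all dependence on the domain size from MAP inference. The first shrinks each single occurrence class of variables to one constant. The second discards tautologies at extremes, such as symmetry and transitivity, when the remaining theory is single occurrence. Sharma et al. [11] extended the first rule to certain marginal MAP problems. It is natural to ask whether the theories solved by these rules also admit fast approximate marginals.

Existing lower bounds do not answer this question. Theories with two variables per formula have exact marginal inference in time polynomial in the domain size [12, 13]. Beame et al. [1] proved that model counting with three variables is #P₁-hard, but their result concerns exact answers. The closest work is that of Jaeger [4], who proved hardness of approximation assuming E ≠ NE. His first construction needs quantifiers and hard formulas; with those available, three variables suffice by [6]. His quantifier-free construction uses weights that change with the domain size, and it is not confined to three variables. Neither author group considers theories whose MAP problem is domain independent. Koponen [7] discusses how little is known about marginals of MLNs with fixed weights on large domains.

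In this paper, we prove two lower bounds. Our *first lower bound* (Theorem 4.1) shows that, unless #P₁ ⊆ FP, single occurrence does not give domain independent approximate marginals, even on domains of almost equal size.

Our *second lower bound* (Theorem 5.1) is the main result. It shows that the clauses discarded by the second rule can make one marginal decide any unary NP language. It strengthens Jaeger's quantifier-free bound in three ways at once: the weights are fixed and finite, formulas have at most three variables, and every extreme assignment is a MAP solution. It also shows that, unless E = NE, the partition function of such theories cannot be approximated in polynomial time within a factor $\exp(n^{2-\varepsilon})$.

## 2 Background

An MLN is a finite set of pairs $(f_i,w_i)$. Each $f_i$ is a formula without quantifiers, constants, functions or equality, and $w_i$ is a real weight. Predicates of arity zero are allowed. Given finite domains, a *world* $\omega$ assigns truth values to the ground atoms and has probability

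$$P(\omega)=\frac1Z\exp\Big(\sum_i w_i n_i(\omega)\Big),$$

where $n_i(\omega)$ counts the true groundings of $f_i$. We call $e^{w_i}$ the *factor* of $f_i$.

A formula can be split into mutually exclusive conjunctions containing all its atoms. A conjunction of negative weight can then be replaced by its negation, a clause of positive weight. These steps preserve the distribution and the variables of each formula, so our theories can be written in the form assumed in [8].

The class #P₁ consists of the #P functions with unary input. The classes E and NE are deterministic and nondeterministic time $2^{O(\ell)}$ on inputs of length $\ell$. A set of integers is in NE when written in binary exactly when it is in NP when written in unary. Therefore #P₁ ⊆ FP implies E = NE.

We use one published hardness result. Let $\mathrm{FOMC}(\Theta,k)$ be the number of models of a sentence $\Theta$ on the domain $\{1,\dots,k\}$.

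**Theorem 2.1** ([1], Theorem 3.1 and its construction). *There is a first-order sentence $\Theta$ with three variables and predicates of arity at most two such that computing $\mathrm{FOMC}(\Theta,k)$ from $k$ in unary is #P₁-hard.*

## 3 Basic Framework

### 3.1 Motivation

Consider the theory with the single clause

$$w:\quad P(X)\wedge P(Y)\wedge B(X,Y)\Rightarrow B(Y,X),\qquad w>0.$$

Making every atom true satisfies all groundings, so this is a MAP solution. Now sum over $B$. A pair of distinct elements contributes $2+2e^{-w}$ if both satisfy $P$, and $4$ otherwise, up to a common factor. A set $P$ of size $k$ is therefore suppressed by $((1+e^{-w})/2)^{\binom k2}$, and in a typical world $P$ is almost empty.

The MAP rules compare individual worlds, whereas marginals also depend on how many worlds there are. We will show that this difference can carry a hard computation.

### 3.2 Notation and Preliminaries

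We recall the notions of [8]. Link two variables if they occupy the same argument position of some predicate. The connected components of this relation are the *equivalence classes*. A theory is *single occurrence* if no formula contains two distinct variables of one class. In particular, this holds if every argument position has a fixed sort and every formula has at most one variable of each sort.

An assignment is *extreme* if each predicate is constant on its groundings. A formula is a *tautology at extremes* if all its groundings hold in every extreme assignment. A clause containing some predicate both positively and negatively has this property.

Throughout, the theory is fixed and the input is the list of domain sizes. A *domain independent* algorithm performs a bounded number of arithmetic operations on these numbers. It thus runs in time polynomial in their binary length, which is the only property of it that we use.

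**Definition 3.1.** *A weak approximation of a marginal is an estimate with additive error at most $1/2-\delta$, for a fixed $\delta>0$.*

Constants in asymptotic notation may depend on the theory. Algorithms are deterministic.

## 4 Limits of Single Occurrence

We show that weak approximations for one single occurrence theory reveal exact model counts. We first express the sentence $\Theta$ with one variable of each of three sorts, and then prove the lower bound.

### 4.1 Counting with Three Sorts

The next lemma combines two known ideas. Replacing equality by an equivalence between coordinates comes from algebraic logic [5]. Eliminating quantifiers by cancellation is due to Van den Broeck et al. [13]. Let $S(m,k)$ be the number of partitions of an $m$-element set into $k$ nonempty blocks.

**Lemma 4.1.** *There is a quantifier-free, equality-free formula $\varphi(X_1,X_2,X_3)$, with $X_i$ of sort $i$, having the following property. Its predicates are sorted and have arity at most two, and some are designated as sign predicates. Let $N_j(m)$ count the worlds on three domains of size $m$ that satisfy all groundings of $\varphi$ and have exactly $j$ true sign atoms. Then*

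$$\sum_j(-1)^jN_j(m)=\sum_{k=1}^m S(m,k)^3\,(k!)^2\,\mathrm{FOMC}(\Theta,k).\tag{1}$$

*Proof.* Introduce edge predicates $E_{12},E_{13},E_{23}$ between the sorts. Require that on every triple any two edges imply the third, and that every element has a neighbour in each other sort.

Each component of the resulting graph meets all three sorts. It is also complete tripartite. To see this, take a shortest path between two elements of different sorts. No three consecutive vertices have different sorts, so the path alternates between two sorts. If it is not a single edge, it begins $x,y,x',y'$. A neighbour $z$ of $y$ in the third sort is adjacent to $x$ and $x'$, and hence to $y'$. Then $x$ is adjacent to $y'$, a contradiction.

Replace each binary predicate $R$ of $\Theta$ by six copies $R_{ij}(X_i,X_j)$, $i\ne j$. For distinct $i,j,l$, require that whenever $X_j$ and $X_l$ are adjacent,

$$R_{ij}(X_i,X_j)\Leftrightarrow R_{il}(X_i,X_l)\quad\text{and}\quad R_{ji}(X_j,X_i)\Leftrightarrow R_{li}(X_l,X_i).$$

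Replace each unary predicate by three copies that agree on adjacent elements. Two elements of the same sort and component have a common neighbour in each other sort. These requirements therefore say exactly that the copies of a predicate describe one relation on the components.

Write $\Theta$ with variables $X_1,X_2,X_3$ and use the appropriate copy in each atom. Translate equality between distinct variables as adjacency. Translate $R(X_i,X_i)$ as "$R_{ij}(X_i,X_j)$ for some neighbour $X_j$ of $X_i$". There are $S(m,k)^3(k!)^2$ admissible graphs with $k$ components. The translated sentence, together with the requirements above, thus has the right side of (1) as its model count.

It remains to remove quantifiers. Write $\forall$ as $\neg\exists\neg$ and take an innermost subformula $\exists X_i\,\psi$. Replace it by a new atom $T$ on its free variables. Introduce a sign atom $J$ on the same variables, and add the universal constraints

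$$J\Rightarrow T,\qquad \psi\Rightarrow(T\wedge\neg J).$$

If a witness exists, $(T,J)$ must be $(1,0)$. Otherwise it can be $(0,0)$, $(1,0)$ or $(1,1)$, and the last two choices cancel in the signed count. So the signed count is preserved. Repeat until no quantifier remains, and let $\varphi$ be the conjunction of the result and all added constraints. ∎

### 4.2 First Lower Bound

**Theorem 4.1.** *There is a single occurrence MLN, with weights $\pm\ln2$ and a nullary predicate $Q$, such that the following problem is #P₁-hard under polynomial time Turing reductions for every fixed $\varepsilon>0$. Given domain sizes in binary, all in an interval $[n,n+n^\varepsilon]$, compute a weak approximation of $P(Q)$.*

*Proof.* We construct the theory, use weak approximations to evaluate a power series accurately, and read (1) from one coefficient. Amplification by independent copies is a standard device [10]. Let $m$ be large; finitely many small cases can be tabulated.

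**Step 1: The theory.** Take sorts $X_1,\dots,X_9,W$, each of size $n$. Add $W$ as an argument to every predicate of $\varphi$. Introduce predicates $Q$, $A(W)$ and $D_i(W,X_i)$ for $1\le i\le9$. Give factor $1/2$ to

$$Q\wedge A(W)\wedge\bigwedge_{i=1}^9D_i(W,X_i)\wedge\varphi.\tag{2}$$

For each sign predicate $J$, with argument sorts $I\subseteq\{1,2,3\}$, give factor $1/2$ to

$$Q\wedge A(W)\wedge\bigwedge_{i\in I\cup\{4,5,6\}}D_i(W,X_i)\wedge\neg J(W,X_I).\tag{3}$$

Further sorts let us adjust factors through domain sizes. Let $\top(Y)$ denote $C(Y)\vee\neg C(Y)$, where $C$ is a new predicate on the sort of $Y$. For an atom $\chi$, give factor $2$ to $\chi\wedge\top(Y)$ and factor $1/2$ to $\chi\wedge\top(Y')$. Each true grounding of $\chi$ then has factor $2^{|\Delta_Y|-|\Delta_{Y'}|}$, where $\Delta_Y$ is the domain of $Y$.

Using four further sorts, of sizes $n,n+h,n+h',n+t$, we give the atoms $D_i$, $A$ and $Q$ the factors $2^{-h}$, $2^{-h'}$ and $2^t$, respectively. The theory is fixed and single occurrence.

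**Step 2: The odds of $Q$.** For $a=(a_1,\dots,a_9)$, consider the worlds $\omega$ for the original predicates of $\varphi$ on domains of sizes $a_1,a_2,a_3$. Let $\alpha(a)$ be their number of ground atoms, and put

$$e(a,\omega)=a_4\cdots a_9\cdot\#\{\text{true groundings of }\varphi\}+a_4a_5a_6\cdot\#\{\text{false sign atoms}\},$$

$$\zeta(a)=2^{-\alpha(a)}\sum_\omega2^{-e(a,\omega)}\in(0,1].$$

When $Q$ is false, all other atoms are independent. Making $Q$ true multiplies the weight by $2^t$ and by the factors (2) and (3). The latter involve disjoint sets of atoms for different values of $W$.

Let $\rho=1/(1+2^{h'})$. Let $F$ be the expectation of $\zeta(a)$ when the $a_i$ are independent binomial variables with parameters $n$ and $q=1/(1+2^h)$. Then

$$\frac{P(Q)}{P(\neg Q)}=2^t\big(1-\rho(1-F)\big)^n=2^{t-y},\qquad y=-n\log_2\big(1-\rho(1-F)\big).$$

**Step 3: Evaluating a power series.** Fix an integer $K>\max(2,1/\varepsilon)$ and set

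$$\ell=m^{12},\quad n=2^{K\ell},\quad h=K\ell+m^{10},\quad h'=(K-1)\ell,\quad\lambda=n2^{-h}=2^{-m^{10}}.$$

We have $0\le y\le2n\rho\le2^{\ell+1}$. For $0\le t\le2^{\ell+1}$, all domain sizes lie in $[n,n+n^\varepsilon]$ and have binary length polynomial in $m$.

An estimate of at least $1/2$ implies $t\ge y-\log_2(1/\delta)$. A smaller estimate implies $t\le y+\log_2(1/\delta)$. Binary search on $t$ therefore finds $y$ within $O(1)$. Since $y\ln2=2^\ell(1-F)+O(1)$, we obtain $F$ within $O(2^{-\ell})$.

Each $a_i$ is within total variation distance $nq^2+|nq-\lambda|=O(1/n)$ of a Poisson variable of mean $\lambda$. Multiplying our estimate by $e^{9\lambda}$, we obtain within $O(2^{-\ell})$ the value of

$$\sum_{s\ge0}c_s\lambda^s,\qquad c_s=\sum_{a_1+\dots+a_9=s}\frac{\zeta(a)}{a_1!\cdots a_9!}\le\frac{9^s}{s!}.$$

If $\sum a_i\le9m$, then $\prod a_i\le m^9$, so $\alpha(a)+e(a,\omega)\le m^9+O(m^5)$. Thus $c_0,\dots,c_{9m}$ are integer multiples of $1/B$, where $B=(9m)!\,2^{2m^9}$.

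We recover these coefficients in order. Subtracting the known terms and dividing by $\lambda^s$ gives $c_s$ with error $O(\lambda+2^{-\ell}\lambda^{-9m})=o(1/B)$. Rounding gives it exactly.

**Step 4: Reading the count.** Let $a^*=(m,\dots,m)$, and let $b=O(m^2)$ be the number of sign atoms at $a^*$. Put $e^*=\alpha(a^*)+m^9+m^3b$. Then

$$(9m)!\,2^{e^*}c_{9m}=\sum_{a_1+\dots+a_9=9m}\binom{9m}{a_1,\dots,a_9}\sum_\omega2^{\,e^*-\alpha(a)-e(a,\omega)}.$$

There are three kinds of terms.

1. If $a\ne a^*$, then $\prod a_i\le m^9-m^7$. The exponent is at least $m^7-O(m^5)\ge m^6$.
2. If $a=a^*$ and some grounding of $\varphi$ is false, the exponent is at least $m^6$.
3. Otherwise the exponent is $m^3j$, where $j$ is the number of true sign atoms.

Modulo $2^{m^6}$, the sum is therefore

$$\sum_{j=0}^b\binom{9m}{m,\dots,m}N_j(m)\,2^{m^3j}.$$

Each coefficient is at most $2^{O(m^2)}<2^{m^3}$, and $m^3(b+1)\le m^6$. So the digits in base $2^{m^3}$ give every $N_j(m)$.

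Equations (1) for sizes $1,\dots,m$ form a triangular system with nonzero diagonal. Solving it yields $\mathrm{FOMC}(\Theta,m)$, and Theorem 2.1 completes the proof. ∎

**Corollary 4.1.** *Unless #P₁ ⊆ FP, there is a single occurrence MLN with a marginal that has no domain independent weak approximation.*

## 5 Limits of Extremes

For the second rule we obtain a stronger bound, which uses one domain and excludes time polynomial in its size. We first show that tautologies at extremes can simulate arbitrary energies on triples and pairs. We then design an energy that encodes a computation, and prove that typical worlds carry it out.

### 5.1 Simulating Energies by Tautologies

Fix a weight $w>0$ with $\theta=e^{-w}$ rational. Define positive constants $\beta,\mu$ by

$$e^{-\beta}=\frac{1+3\theta}4,\qquad e^{-\beta\mu}=\frac{1+\theta}2.$$

An *energy* is a function on worlds of the form

$$H=\sum_{x,y,z}g_3(x,y,z)+\mu\sum_{x,y}g_2(x,y).$$

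Here $g_3$ and $g_2$ are fixed integer-valued functions of the truth values of the atoms on their arguments, including nullary atoms.

**Lemma 5.1.** *For all $g_3,g_2$ there is a set of clauses, independent of $w$, with the following properties. Each clause is a tautology at extremes with at most three variables. If every clause has weight $w$ and the auxiliary predicates are summed out, a world $\omega$ on $n$ elements has weight*

$$C(n)\exp\big(-\beta H(\omega)+O(n)\big),$$

*where $C(n)>0$ is independent of $\omega$ and computable in time polynomial in $n$.*

*Proof.* Let $G(x,y,z)=g_3(x,y,z)+g_3(y,z,x)+g_3(z,x,y)$, with least and greatest possible values $G_-$ and $G_+$. For each integer $l$ with $G_-<l\le G_+$, let the formula $\chi_l$ express $G\ge l$. With a new predicate $B_l$, add

$$\chi_l(X,Y,Z)\wedge B_l(X,Y,Z)\Rightarrow B_l(Y,Z,X).$$

Splitting $\chi_l$ into mutually exclusive conjunctions turns this formula into clauses. Each contains $B_l$ with both signs. Up to a common factor, a violated grounding has factor $\theta$ and a satisfied one has factor $1$.

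Rotation divides the triples other than $(x,x,x)$ into orbits of size three, and $\chi_l$ is constant on each orbit. If $\chi_l$ is false on an orbit, summing over its three $B_l$ atoms gives $8$. If $\chi_l$ is true, each of the six nonconstant assignments violates exactly one grounding, so the sum is $2+6\theta=8e^{-\beta}$.

Taking the product over $l$, the orbit contributes a constant times $e^{-\beta(G-G_-)}$. This accounts for the first sum in $H$, apart from its $n$ diagonal terms.

Treat $g_2(x,y)+g_2(y,x)$ in the same way, using

$$\chi'_l(X,Y)\wedge B'_l(X,Y)\Rightarrow B'_l(Y,X).$$

The two possible sums for an orbit are now $4$ and $2+2\theta=4e^{-\beta\mu}$. Again only $n$ diagonal terms are omitted. The common factors are fixed rationals raised to polynomial powers, and their product is $C(n)$. ∎

### 5.2 An Energy That Encodes a Computation

With fixed weights, one violated grounding costs only a constant. We therefore represent each position of a computation by a large class of elements. We also confine the computation to a small part of the domain, so that there are few competing worlds. The size of this part is set by a balance between a sum over triples and a sum over pairs. Enforcing identities between densities through polynomial penalties is an idea from the theory of graph limits [2, 3].

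Let $L$ be a set of integers that is in NP when written in unary, and put $L'=\{m^3:m\in L\}$. We use the standard tiling encoding of a one-tape nondeterministic machine [14]. It provides a finite set of tiles with horizontal and vertical compatibility relations. A *$k\times k$ tableau for $r$* is a compatible placement of tiles in which the tiles permitted at $(i,j)$ depend only on which of

$$i=1,\quad i=k,\quad i\le r,\quad j=1,\quad j=k$$

hold. The rows are successive configurations on input $1^r$. The head cannot leave the square, an accepting machine idles, and the last row must be accepting. Consequently, for every sufficiently large constant $c\ge2$ and every $r\ge2$:

- **(T1)** If $r\in L'$, there is an $r^c\times r^c$ tableau for $r$.
- **(T2)** If there is a $k\times k$ tableau for $r$ with $k>r$, then $r\in L'$.

Fix such a $c$, and put $b=2c+10$. Let $\mathcal I=\{(2,j):2\le j\le b-2\}\cup\{(3,3)\}$. The predicates are:

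- nullary: $Q$;
- unary: $U_2,\dots,U_b$, $\mathit{First}$ and $\mathit{Last}$;
- binary: $\preceq$, $S$, one $T_\tau$ for each tile $\tau$, and one $R_{ij}$ for each $(i,j)\in\mathcal I$.

We write $X\prec Y$ for $X\preceq Y\wedge\neg(Y\preceq X)$. The intention is that $U_j$ has density $r^{-j}$, where $r$ is the input length.

**Universal constraints.** Each of the following conditions is a quantifier-free formula in $X,Y,Z$, required for all triples.

1. The relations $\preceq,S,T_\tau$ hold only on $U_2\times U_2$, and $\preceq$ is a total preorder on $U_2$.
2. $U_{c+1}$ is a downward closed subset of $U_2$.
3. Elements satisfying $\mathit{First}$ are least elements of $U_2$, and elements satisfying $\mathit{Last}$ are greatest elements of $U_2$.
4. $S(X,Y)$ implies $X\prec Y$ and $\neg(X\prec Z\wedge Z\prec Y)$.
5. If $Q$ holds, each pair in $U_2\times U_2$ carries exactly one tile, subject to the following rules. When $S(X,Z)$ holds, the tiles at $(X,Y),(Z,Y)$ are horizontally compatible. When $S(Y,Z)$ holds, the tiles at $(X,Y),(X,Z)$ are vertically compatible. Each tile is permitted at its position, with $\mathit{First}$, $\mathit{Last}$ and $U_{c+1}$ supplying the five tests.

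Let $\Phi(X,Y,Z)$ be the conjunction of these formulas under all substitutions of $X,Y,Z$ for their variables, including substitutions that identify variables.

**Balance constraints.** A pair of formulas $(\psi,\psi')$ asks that, for each $x$, equally many $y$ satisfy $\psi(x,y)$ and $\psi'(x,y)$. We use the following pairs, with $(i,j)\in\mathcal I$.

| | $\psi(X,Y)$ | $\psi'(X,Y)$ |
|---|---|---|
| B1 | $R_{ij}(X,Y)$ | $U_i(X)\wedge U_j(Y)$ |
| B2 | $R_{ij}(Y,X)$ | $U_{i+j}(Y)$ |
| B3 | $X\preceq Y\wedge Y\preceq X$ | $U_2(X)\wedge U_{c+2}(Y)$ |
| B4 | $S(X,Y)$ | $U_2(X)\wedge\neg\mathit{Last}(X)\wedge U_{c+2}(Y)$ |
| B5 | $\mathit{First}(Y)$ | $U_{c+2}(Y)$ |

Identifying truth values with $0$ and $1$, define

$$V=\#\{(x,y,z):\neg\Phi(x,y,z)\}+\sum_{(\psi,\psi')}\sum_x\Big(\sum_y\big(\psi(x,y)-\psi'(x,y)\big)\Big)^2,$$

$$H=V+2|U_b|^3-\mu n\big(3b\,|U_2|+Q\,|U_3|\big).\tag{4}$$

After expanding the squares, the first two terms of (4) are sums over triples and the last is $\mu$ times a sum over pairs. So $H$ is an energy.

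### 5.3 Second Lower Bound

**Theorem 5.1.** *Let $L$ be a unary NP language. There is a finite set of clauses, each a tautology at extremes with at most three variables, with a nullary predicate $Q$ and the following property. Give all clauses any one fixed weight $w>0$ with $e^w$ rational. Then there is a domain size $n=n(m)=m^{\Theta(1)}$, computable in time polynomial in $\log m$, such that for all sufficiently large $m$,*

$$P(Q)\ge1-2^{-n}\ \text{ if }m\in L,\qquad P(Q)\le2^{-n}\ \text{ if }m\notin L.$$

*Proof.* Apply Lemma 5.1 to (4). Put $r_0=m^3$ and $p_0=1/r_0$. Choose a multiple $n$ of $r_0^b$ with

$$|n-\mu r_0^{3b-2}|\le r_0^b.$$

This requires only $O(\log m)$ bits of $\mu$. Note that $n=\Theta(r_0^{6c+28})$. Define

$$f(t)=2t^{3b}-3bt^2,\qquad H_0=\mu n^2p_0^2f(1)<0,\qquad\Gamma=\mu n^2p_0^3.$$

The quantity $\Gamma$ will be the energy gap between the two answers. Since $c\ge2$, we have $n^{11/6}=o(\Gamma)$.

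We will use the inequality

$$f(t)-f(1)\ge(t-1)^2\qquad(t\ge0).\tag{5}$$

Indeed, $f'(t)=6bt(t^{3b-2}-1)$. For $t\ge1$ this is at least $6b(t-1)$. For $t\le1$ it gives $f(t)-f(1)\ge6b\int_t^1s(1-s)\,ds=b(1-t)^2(1+2t)$.

We first exhibit the intended worlds.

**Lemma 5.2.** *Some world with $Q$ false has energy $H_0+o(\Gamma)$. If $m\in L$, some world with $Q$ true has energy $H_0-\Gamma+o(\Gamma)$.*

*Proof.* Take $|U_j|=np_0^j$. Divide $U_2$ into $r_0^c$ ordered classes of size $np_0^{c+2}$, and let $U_{c+1}$ be the first $r_0$ classes. Let $S$ join each class completely to the next. Let $\mathit{First}$ and $\mathit{Last}$ mark the end classes.

To define $R_{ij}$, arrange the domain in a cycle and give the elements of $U_i$ consecutive intervals of length $|U_j|$ as their out-neighbourhoods. Since $|U_i||U_j|=n|U_{i+j}|$, each element has in-degree $|U_{i+j}|$.

With $Q$ false and no tiles, $V=0$. If $m\in L$, we can instead make $Q$ true and label the pairs of classes by the tableau from (T1), again with $V=0$. Substituting in (4) and using $np_0^{3b-2}=\mu+O(p_0^{2b-2})$ gives the stated energies. ∎

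There are $e^{O(n^2)}$ worlds for the predicates of Section 5.2. Choose a constant $K$ such that the sum of $e^{-\beta H}$ over worlds with $H>Kn^2$ is at most $e^{-n^2}$. Call the other worlds *low*. For a low world, write

$$u_j=|U_j|/n,\qquad p=\sqrt{u_2},\qquad t=p/p_0.$$

**Lemma 5.3.** *Uniformly over low worlds, $V=O(n^2)$, $u_j=p^j+O(n^{-1/4})$, $p=O(p_0^{0.9})$, and*

$$H=V+\mu n^2p_0^2f(t)-Q\,\Gamma t^3+o(\Gamma).\tag{6}$$

*Moreover, there are $e^{o(\Gamma)}$ low worlds.*

*Proof.* The negative terms in (4) are $O(n^2)$. Hence $V=O(n^2)$ and $u_b=O(n^{-1/3})$.

By Cauchy–Schwarz, the numbers of pairs satisfying the two formulas of a balance constraint differ by at most $\sqrt{nV}=O(n^{3/2})$. Counting $R_{ij}$ through B1 and B2 gives

$$u_iu_j=u_{i+j}+O(n^{-1/2})\qquad((i,j)\in\mathcal I).$$

Thus $u_j=p^j+O(n^{-1/2})$ for even $j$. The pair $(3,3)$ gives $u_3^2=p^6+O(n^{-1/2})$, so $u_3=p^3+O(n^{-1/4})$. The other odd indices follow.

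Since $b$ is even, $p^b=O(n^{-1/3})$. This gives $p=O(p_0^{1-2/(3b)})=O(p_0^{0.9})$. It also gives

$$|U_b|^3=n^3p^{3b}+O(n^{11/6}),\qquad n^3p^{3b}=O(n^2).$$

By the choice of $n$,

$$n^3p^{3b}=\mu n^2p_0^2t^{3b}+O(n^2p_0^{2b-2}).$$

Finally, $n|U_2|=n^2p^2$ and $n|U_3|=n^2p^3+O(n^{7/4})$. Substitution proves (6).

Each $R_{ij}$ has $O(n^2p^4+n^{3/2})$ true atoms, by B1. Each other binary predicate has at most $n^2p^4$ true atoms inside $U_2\times U_2$. It has at most $V/n=O(n)$ outside, because each of those makes $\Phi$ false on $n$ triples. The logarithm of the number of low worlds is therefore

$$O\big((n^2p_0^{3.6}+n^{3/2})\log n\big)=o(\Gamma).\qquad∎$$

A low world may still violate many constraints. The next lemma extracts an exact tableau from it by sampling.

**Lemma 5.4.** *For large $m$, if a low world has $Q$ true and $1/2\le t\le2$, then some $r\in L'$ satisfies $|r-1/p|\le1$.*

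*Proof.* Put $\eta=p_0^{c+4}$. Sample $N=r_0^{2c+9}$ elements independently and uniformly. With probability tending to one, the following hold.

- **(a)** All triples of sampled elements satisfy constraints 1–5. Triples with distinct sample indices fail $\Phi$ with total probability at most $N^3V/n^3=O(1/r_0)$. Repeated indices are then covered by the substitutions included in $\Phi$.
- **(b)** For each sampled $x$, the two counts in each balance constraint differ by at most $\eta n$. At most $V/(\eta n)^2=O(\eta^{-2})$ elements fail this test, and $N/(n\eta^2)=o(1)$.
- **(c)** Each unary predicate, and each set $\{y:\psi(x,y)\}$ with $x$ sampled and $\psi$ from the table, has sample frequency within $\eta$ of its density. There are $O(N)$ such conditions. Conditioning on $x$ and applying Hoeffding's inequality to the other samples bounds each failure probability by $e^{-\Omega(N\eta^2)}=e^{-\Omega(r_0)}$.

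Fix such a sample. By (a), its elements in $U_2$ form ordered classes, say $k$ of them. Its elements in $U_{c+1}$ form the first $r$ classes, for some $r$.

Since $n^{-1/4}=O(\eta)$, Lemma 5.3 and B3 show that each class has sample frequency

$$p^{c+2}+O(\eta)=p^{c+2}\big(1+O(p^2)\big).$$

The frequencies of $U_2$ and $U_{c+1}$ are $p^2+O(\eta)$ and $p^{c+1}+O(\eta)$. Hence

$$k=p^{-c}\big(1+O(p^2)\big),\qquad r=p^{-1}\big(1+O(p^2)\big).$$

In particular, $k>r\ge2$ and $|r-1/p|\le1$.

By B5, some sampled $x_1$ satisfies $\mathit{First}$, and it lies in the first class. Suppose $x_i$ lies in class $i<k$. It cannot satisfy $\mathit{Last}$, so B4 gives a sampled $x_{i+1}$ with $S(x_i,x_{i+1})$. By constraint 4, $x_{i+1}$ lies in class $i+1$. The final element $x_k$ has no sampled successor, so B4 forces $\mathit{Last}(x_k)$.

On $x_1,\dots,x_k$, the predicates $\mathit{First}$, $\mathit{Last}$ and $U_{c+1}$ thus hold exactly at $i=1$, $i=k$ and $i\le r$, respectively. By constraint 5, the tiles on the pairs $(x_i,x_j)$ form a tableau for $r$. Now (T2) gives $r\in L'$. ∎

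We can now compare the two values of $Q$.

Suppose $m\in L$. By (5) and (6), each low world with $Q$ false has energy at least $H_0-o(\Gamma)$. Lemma 5.2 gives a world with $Q$ true and energy $H_0-\Gamma+o(\Gamma)$.

Suppose $m\notin L$. We claim that each low world with $Q$ true has energy at least $H_0+\Gamma$. Otherwise (5) and (6) give

$$(t-1)^2\le p_0(t^3+2).$$

By Lemma 5.3, $p_0t^3=O(p_0^{0.7})$. So $t=1+o(1)$, and then $(t-1)^2\le4p_0$. It follows that $|1/p-r_0|\le3\sqrt{r_0}$. Lemma 5.4 now gives $r\in L'$ within $3m^{3/2}+1$ of $m^3$. For large $m$, the only cube this close is $m^3$ itself, contradicting $m\notin L$. This proves the claim. Lemma 5.2 gives a world with $Q$ false and energy $H_0+o(\Gamma)$.

In both cases, some world with the correct value of $Q$ has negative energy, and this energy is at least $\Gamma-o(\Gamma)$ below that of every low world with the wrong value. By Lemmas 5.1 and 5.3, the wrong value has probability at most

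$$e^{O(n)}\big(e^{-\beta\Gamma+o(\Gamma)}+e^{-n^2}\big)\le2^{-n}.\qquad∎$$

**Corollary 5.1.** *For every $\varepsilon>0$ there is a fixed MLN of the form in Theorem 5.1 for which every extreme assignment is a MAP solution, while on domains of size $n$:*

1. *no algorithm weakly approximates $P(Q)$ in time $n^{o(1)}$;*
2. *unless E = NE, no algorithm weakly approximates $P(Q)$ in time polynomial in $n$;*
3. *unless E = NE, no algorithm approximates $Z$ within a factor $\exp(n^{2-\varepsilon})$ in time polynomial in $n$.*

*Proof.* An extreme assignment satisfies all clauses, so it is a MAP solution.

Choose $L$ whose binary encoding is NE-complete under linear time reductions. An example is the set encoding triples $(i,x,1^s)$ such that nondeterministic machine $i$ accepts $x$ within $2^s$ steps. By Theorem 5.1, a weak approximation at domain size $n(m)$ decides whether $m\in L$, for all large $m$. Time polynomial in $n$ would give E = NE. Time $n^{o(1)}$ would put NE, and hence E, inside deterministic time $O(2^\ell)$, contradicting the time hierarchy theorem.

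For the last statement, choose $c$ with $3/(6c+28)<\varepsilon$, so that $n^{2-\varepsilon}=o(\Gamma)$. The proof of Theorem 5.1 shows that $\ln(Z/C(n))+\beta H_0$ is $o(\Gamma)$ if $m\notin L$, and is at least $\beta\Gamma-o(\Gamma)$ if $m\in L$. The stated approximation distinguishes these cases. ∎

With two variables per formula, $P(Q)$ and $Z$ are exactly computable in time polynomial in $n$ [12, 13]. The number of variables in statements 2 and 3 is therefore optimal.

## 6 Conclusion and Future Work

We have shown that the domain independence given by the two rules of [8] does not extend from MAP inference to weak approximation of marginals. For the single occurrence rule, this holds unless #P₁ ⊆ FP. For the tautology at extremes rule it holds unconditionally, and even time polynomial in the domain size is insufficient unless E = NE.

Two questions remain. Theorem 4.1 uses slightly unequal domains and excludes only polylogarithmic time, so it leaves open whether every single occurrence theory has weak approximations in time polynomial in the domain sizes. Theorem 5.1 uses ternary auxiliary predicates, and we do not know whether three-variable tautologies at extremes over binary predicates suffice.
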